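\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\Init}{\mathrm{INIT}}
\newcommand{\Prep}{\mathrm{PREP}}
\newcommand{\Refl}{\mathrm{REFL}}
\newcommand{\Test}{\mathrm{TEST}}
\newcommand{\Repair}{\mathrm{REPAIR}}
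\newcommand{\Chk}{\mathrm{CHECK}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dam}{dam}
\DeclareMathOperator*{\avg}{avg}

\title{Merging samples when you have the source code;\\ or, quantum Monte Carlo beyond the mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many Monte Carlo computations draw $N$ independent samples and merge them along a tree, keeping a short summary at each node. We show that, given the code that generates one sample, a quantum algorithm can reproduce the output distribution of such a computation, to any fixed error, while running the code only $N^{1/2+o(1)}$ times. We require that samples and summaries have $N^{o(1)}$ bits, and that the tree is described by a recursive program of length $N^{o(1)}$ (for example, one merge rule per level of a binary tree). The merge rules are otherwise arbitrary. They need not be commutative, associative or deterministic, and they may be quantum channels acting on copies of a mixed state. In particular, we can sample the product of $N$ i.i.d.\ elements of any semigroup of size $2^{N^{o(1)}}$. The exponent $1/2$ is optimal. We count only uses of the code; the remaining gates need not be efficient.

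The central step shows that any channel from $m$ copies of a state to $S$ qubits can be carried out, with error $\delta$, on a stock of $2m$ copies while damaging only $O((S+\log(1/\delta))^2)$ of them on average. A Grover-like search then finds and replaces the damaged copies.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bm x_1,\dots,\bm x_N$ be independent outputs of a randomized or quantum circuit, ``the code''. The simplest thing to do with them is to take their average. Kothari and O'Donnell~\cite{KO23} showed that a quantum computer matches the accuracy of this average, in general, with $O(\sqrt N)$ runs of the code. Their theorem completed a line of work that includes~\cite{BHMT02,Mon15,Ham21}.

But averaging is only one way to use samples. One may also multiply random matrices, compose random permutations, follow the running maximum of a random walk, take medians of medians, or distill noisy quantum states. \emph{Is the square root special to the mean?}

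It cannot hold for everything. Testing uniformity on $d$ points takes $\Theta(d^{1/2})$ samples, and it still takes $\Theta(d^{1/3})$ runs of the code~\cite{AS04,BHH11}. However, the usual tester remembers all of its samples. In each of the examples above, a batch of samples is reduced to a short summary, and summaries are then merged with one another. We show that this structure is enough.

\begin{definition}[Merge program]\label{def:program}
A \emph{merge program} is a numbered list of procedures, each of which returns $S\ge1$ qubits.
\begin{itemize}
\item Procedure $0$ returns one sample, that is, one copy of an unknown state $\rho$.
\item Each procedure $j\ge1$ has a nonempty list of calls to lower-numbered procedures, with repetitions allowed. It makes these calls independently, applies a known quantum channel to the results, and returns the outcome.
\end{itemize}
The \emph{output} of the program is that of its last procedure. The \emph{length} $R\ge1$ is the total length of all the call lists. We write $N_j$ for the number of samples consumed by procedure $j$, and $N$ for the number consumed by the last procedure.
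\end{definition}

Classical programs are the special case in which $\rho$ is a probability distribution and the channels are randomized functions. A complete binary tree with one merge rule per level has $R=2\log_2N$. If the raw samples are long, a first summarizing step can be folded into the code. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix a merge program with parameters $N,R,S$, an error $0<\eps\le1/2$, and an integer $h\ge1$. Put $M=RS+\log_2(1/\eps)$. There is a quantum algorithm that, given the code for any $\rho$, uses the code at most
\[
 N^{\frac12+2^{-h}}\cdot M^{O(h)}/\eps^2
\]
times and returns a state within trace distance $\eps$ of the program's output. The constant in the $O(\cdot)$ is universal.
\end{theorem}

For fixed $\eps$ and $R,S\le N^{o(1)}$, letting $h$ grow slowly gives $N^{1/2+o(1)}$ uses. Taking $h=\lceil\log_2\log_2N\rceil$ gives $\sqrt N\cdot M^{O(\log\log N)}/\eps^2$. Nothing is assumed about $\rho$ beyond its size. Also, the algorithm reproduces the \emph{distribution} of the output, so every statistical guarantee of the program carries over, with an extra failure probability of $\eps$.

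The exponent $1/2$ is optimal, and a polynomial dependence on $S$ is necessary: Proposition~\ref{prop:lower} gives a lower bound of order $\sqrt{NS/\log S}$. More generally, sample-to-query lifting~\cite{WZ23,TWZ25} shows that the code can save at most a square root over independent copies. Theorem~\ref{thm:main} is a converse to lifting for merge programs. Table~\ref{tab:prior} lists earlier square-root speedups in this model. Each concerns one particular merge rule.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}\toprule
\textbf{Merge rule} & \textbf{What is matched} & \textbf{Uses of the code} & \textbf{Reference}\\\midrule
OR & detection threshold & $O(\sqrt N)$ & \cite{Gro96,BHMT02}\\
Maximum & quantile reached & $O(\sqrt N)$ & \cite{DH96,Ham21}\\
Sum in $\mathbb R$ & error of the sample mean & $O(\sqrt N)$ & \cite{KO23}\\
Sum in $\mathbb R^d$ & Euclidean error of the sample mean & $\widetilde O(\sqrt{Nd})$ & \cite{CHJ22}\\
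\textbf{Any}, with $R,S\le N^{o(1)}$ & \textbf{output distribution} & $N^{1/2+o(1)}$ & \textbf{This work}\\\bottomrule
\end{tabular}
\caption{Quantum algorithms that match an $N$-sample computation, at constant error probability.}\label{tab:prior}
\end{table}

\begin{remark}\label{rem:limits}
We count uses of the code, and we allow arbitrary unitaries between them. Unlike~\cite{KO23}, we prove no bound on gate complexity, since the algorithm uses square roots of very large matrices. We also do not know whether the factor $M^{O(\log\log N)}$ can be made polynomial in $M$. Nor do we treat trees that have a different rule at every node, for which $R$ is about $N$.
\end{remark}

\subsection{Methods}\label{sec:methods}

Grover-like algorithms need two things from the code. They must prepare a purification $\ket\psi$ of the sample, and they must reflect about it. We call anything that provides these two operations a \emph{source} (Definition~\ref{def:source}). Its \emph{price} is the expected number of uses of the code per operation. A source may also rely on a stock of auxiliary states. The stock is prepared once, at a \emph{start-up cost}, and every operation returns it unchanged. The code itself is a source with price $2$ and no start-up cost.

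Suppose we want a source for $\Lambda(\rho^{\otimes m})$, where $\Lambda$ is some channel. The obvious construction multiplies the price by about $m$. The heart of the paper is that about $\sqrt m$ suffices when the output is short.

\begin{theorem}\label{thm:step}
Let $\Lambda$ be any channel from $m$ sample registers, of any finite dimension, to $S\ge1$ qubits. Let $0<\delta\le1/2$. A source for $\rho$ with price $c$ and start-up cost $s$ can be turned into a source for
\[
 (1-\delta)\,\Lambda(\rho^{\otimes m})+\delta\, I/2^S
\]
with price $O\bigl(c\sqrt m\,(S+\log(1/\delta))\bigr)$ and start-up cost $s+2mc$. If $\Lambda$ is classical, the price is $O\bigl(c\sqrt{m\,(S+\log(1/\delta))}\bigr)$.
\end{theorem}

There is no restriction on what $\Lambda$ computes, or on the memory it uses. Even the uniformity tester gets a square-root speedup once the start-up cost has been paid.

Here is the idea in the classical case. Keep a stock of $2m$ samples. Let $\bm y$ be the result of applying $\Lambda$ to $m$ samples chosen at random from the first $t$. The conditional entropy of $\bm y$ given the stock is nondecreasing in $t$, and it lies between $0$ and $S$. So for a typical $t\in(m,2m]$, leaving out one sample changes it by only $O(S/m)$. Thus each single sample has little influence on the law of $\bm y$.

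Now hold the stock in the pure state $\ket\psi^{\otimes2m}$, and produce $\bm y$ without recording which samples were chosen. Each copy is then knocked out of $\ket\psi$ with probability only $O(S/m)$, so about $S$ copies are damaged in all. Since we can reflect about $\ket\psi$, we can search for the damaged copies and replace them. This takes about $\sqrt{mS}$ reflections, and it restores the stock exactly. For quantum channels, a resolvent identity takes the place of the entropy argument.

\paragraph{Going from Theorem~\ref{thm:step} to Theorem~\ref{thm:main}.}
One application of Theorem~\ref{thm:step} does not help, because the start-up costs as much as running the program. But the theorem returns the same kind of object that it receives, so it can be iterated. Cut the tree into layers. A stock of summaries from one layer serves all the nodes of the next, and this stock is itself produced at the reduced price. With $2,3,4,\dots$ layers, the exponent becomes $2/3,\ 4/7,\ 8/15,\dots$. Every operation is exact, and its cost is counted in expectation. We convert to a worst-case bound only once, at the end.

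\paragraph{Earlier ideas that we use.}
Expected (``Las Vegas'') query cost, and its conversion to worst-case cost, are due to Belovs and Yolcu~\cite{BY23}; see also~\cite{BJY24}. Our test for damage is a form of interaction-free measurement~\cite{EV93,KWHZK95}. Paying the geometric mean of the number of tests and the number of surprises is the principle behind the theorem of Lin and Lin~\cite{LL16}. Storing only the registers that differ from $\ket\psi$ follows Zhandry's compressed oracles~\cite{Zha19}.

The link between low influence and gentle measurement was developed by Aaronson and Rothblum~\cite{AR19}, and averaging over subsets is Hoeffding's U-statistic~\cite{Hoe48}. Restoring a measured state by means of a reflection appears in~\cite{FGH10,CMSZ21,CH23}. Hamoudi~\cite{Ham22} uses preprocessing to make later copies of a state cheaper, in a model where the amplitudes can be queried. Our doubling of exponents resembles that of multi-collision algorithms~\cite{LZ19}.

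What we add is the damage bound for an arbitrary channel (Lemma~\ref{lem:damage}), and the resulting construction of a source from a source.

\subsection{Applications}

\paragraph{Random walks on groups and semigroups.}
Let $\mathcal M$ be a finite semigroup, and suppose we have the code for a random element of $\mathcal M$. Repeated squaring is a merge program for the product $\bm x_1\cdots\bm x_N$, with $R=O(\log N)$ and $S=\lceil\log_2|\mathcal M|\rceil$. So the product can be sampled, to any fixed error, with
\[
 \sqrt N\cdot\bigl(\log|\mathcal M|\cdot\log N\bigr)^{O(\log\log N)}
\]
uses of the code. This covers card shuffles, products of random matrices over finite fields, and summaries of bounded size that are merged by an associative rule (cf.~\cite{ACH13}).

The walk need not be reversible, and no postselection is involved. By comparison, quantum fast-forwarding~\cite{AS19} applies to reversible chains and pays the inverse Euclidean norm of the final distribution, although it is gate efficient. Independence of the factors is essential: for worst-case inputs, computing a product in any nontrivial group takes $\Omega(N)$ queries (see~\cite{AGS19}).

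\paragraph{Distributional recursions, classical and quantum.}
Consider iterating a map $\rho\mapsto\Lambda(\rho^{\otimes k})$ for $T$ steps, where $k\ge2$ is fixed. Such maps arise in recursive distributional equations~\cite{AB05}, in multi-level distillation~\cite{BK05}, and in quantum algorithms for nonlinear dynamics~\cite{LO08}. Running the recursion consumes $k^T$ samples. If the states have $2^{o(T)}$ qubits, then $k^{T/2+o(T)}$ uses of the code suffice at any fixed error, whatever $\Lambda$ is.

\paragraph{Mean estimation for long simulations.}
Our construction ends with a source, so the algorithm of~\cite{KO23} can be run on top of it. The two square roots then multiply.

\begin{theorem}\label{thm:mean}
Let $\bm y\in[0,1]$ have mean $\mu$ and standard deviation $\sigma$. Let $n\ge1$ and $0<\gamma\le1/2$. In each of the following cases, a quantum algorithm estimates $\mu$ to within $\sigma/n+\gamma$ with probability at least $2/3$.
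\begin{enumerate}
\item[(a)] The variable $\bm y$ is a known function of the measured output of a merge program. For any integer $h\ge1$, the number of uses of the code is $\bigl(n\sqrt N+N^{1/2+2^{-h}}\bigr)M^{O(h)}$, where $M=RS+\log_2(1/\gamma)$.
\item[(b)] The variable $\bm y$ is a known randomized function of $m$ classical samples of any length, and it takes at most $2^S$ values. The number of uses of the code is $O\bigl(m+n\sqrt{m(S+\log(1/\gamma))}\bigr)$.
\end{enumerate}
\end{theorem}

Applying~\cite{KO23} directly takes order $nN$ and $nm$ uses, respectively. Case (b) covers, for example, the power of a statistical test on $m$ data points. The cost of the nesting here is in the number of samples per evaluation. This differs from the nested conditional expectations of~\cite{SWB26}, where the speedup is in the accuracy and the depth is fixed.

\paragraph{Path-dependent options.}
Suppose the code simulates the log-return of an asset over one period, as an integer in $[-B,B]$, and that $N$ periods are i.i.d. Summarize a stretch of the path by its length, its total, and the maximum, minimum and sum of its partial sums. These summaries merge associatively and have $O(\log(NB))$ bits. They determine the payoffs of barrier, lookback and geometric Asian options. By case (a), any such payoff in $[0,1]$ can be priced to within $\sigma/n+\gamma$ using $n\sqrt N\,(\log(NB/\gamma))^{O(\log\log N)}$ runs of the one-period code. Thus the speedup applies to the number of time steps as well as to the number of paths.

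\section{Preliminaries}\label{sec:prelims}

All registers are finite-dimensional, and $\ket0$ denotes a fixed initial state of any register. A channel is \emph{classical} if it measures its input in the standard basis and returns a standard basis state, possibly chosen at random.

\subsection{The code}

\begin{definition}[Having the code]
Let $\rho$ be a state on a \emph{sample register} $\reg A$. \emph{Code} for $\rho$ is a unitary $\calP$ on $\reg A$ and a \emph{garbage register} $\reg G$, such that $\calP\ket0$ is a purification of $\rho$. Having the code means being able to apply controlled-$\calP$ and controlled-$\calP^\dagger$. An algorithm knows the sizes of the registers, but nothing else about $\calP$.
\end{definition}

This is the model of~\cite{KO23}, extended to mixed states. A synthesizer for a distribution, in their sense, becomes code for a diagonal $\rho$ once its outcome is copied into the garbage.

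\subsection{Expected cost}

A \emph{circuit} is a finite sequence of unitaries that do not depend on the code, together with \emph{calls}. A call applies $\calP$ or $\calP^\dagger$ to some registers if a control qubit is $1$.

\begin{definition}[Cost~\cite{BY23}]
Run a circuit on a vector $\ket\xi$, not necessarily of unit length. Let $\ket{\xi_t}$ be the vector just before the $t$th call, and let $\Pi_t$ project onto its control qubit being $1$. The \emph{cost} of the circuit on $\ket\xi$ is $\sum_t\norm{\Pi_t\ket{\xi_t}}^2$.
\end{definition}

Costs add when circuits are run in sequence. We need two further properties.

\begin{fact}\label{fact:cost}
Let $\calC$ be a circuit.
\begin{enumerate}
\item[(a)] The cost of $\calC^\dagger$ on $\calC\ket\xi$ equals the cost of $\calC$ on $\ket\xi$.
\item[(b)] Suppose $\calC$ costs at most $c$ on every unit vector in a subspace $\calK$. Let $\Pi$ be a code-independent projector on other registers $\calH$. Then $\calC$, controlled on $\Pi$, costs at most $c\norm{\Pi\ket\xi}^2$ on any $\ket\xi\in\calK\otimes\calH$.
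\end{enumerate}
\end{fact}
\begin{proof}
For (a), the inverse circuit passes through the same vectors in reverse order, and each $\Pi_t$ commutes with its call. For (b), the cost of $\calC$ is a quadratic form $\bra\xi E\ket\xi$ with $E\succeq0$. The controlled circuit has the form $E\otimes\Pi$.
\end{proof}

The next lemma is from~\cite{BY23}. We include its short proof in Appendix~\ref{app:convert}.

\begin{lemma}\label{lem:convert}
Suppose a circuit costs at most $c\ge1$ on $\ket0$, for every code. Let $0<\eps\le1/2$. Then some algorithm uses the code $O(c/\eps^2)$ times in the worst case, and produces the circuit's final state to within trace distance $\eps$.
\end{lemma}

\subsection{Sources}

For a vector $\ket\psi$ on $\reg{AG}$, define the subspace
\[
 \calK(\psi)=\bigl\{(O\otimes I)\ket\psi : O\text{ is a linear operator on }\reg A\bigr\}.
\]
It contains $\ket\psi$. It is preserved by every operator on $\reg A$, and also by $\ket\psi\!\bra\psi$. Hence an algorithm that touches the garbage only by reflecting about $\ket\psi$ never leaves this subspace.

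\begin{definition}[Source]\label{def:source}
A \emph{source} for a state $\tau$ on $\reg A$ consists of a circuit $\Init$ on a \emph{stock register} $\reg Z$, and circuits $\Prep$ and $\Refl$ on $\reg{AGZ}$. Writing $\ket z=\Init\ket0$, we require a purification $\ket\psi$ of $\tau$ on $\reg{AG}$ such that
\begin{align*}
 \Prep\,\ket0\ket z&=\ket\psi\ket z,\\
 \Refl\,\ket\varphi\ket z&=\bigl((2\ket\psi\!\bra\psi-I)\ket\varphi\bigr)\ket z\qquad\text{for all unit }\ket\varphi\in\calK(\psi).
\end{align*}
The source has \emph{price} $c$ if $\Prep$ and $\Refl$ cost at most $c$ on these inputs. It has \emph{start-up cost} $s$ if $\Init$ costs at most $s$ on $\ket0$.
\end{definition}

The circuits do not depend on the code, but $\tau$, $\ket\psi$ and $\ket z$ may. The requirements must hold for every code. Taking $\Prep=\calP$ and $\Refl=\calP(2\ket0\!\bra0-I)\calP^\dagger$ gives a source for $\rho$ with price $2$ and start-up cost $0$.

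\begin{remark}
A single stock can serve any number of operations on any number of registers, including controlled operations. Between operations it is exactly $\ket z$, unentangled from everything else. We therefore omit it from the notation where we can.
\end{remark}

\section{Establishing Theorem~\ref{thm:step}: borrowing copies and repairing them}\label{sec:step}

Fix a source for $\rho$, with vector $\ket\psi$, stock $\ket z$, price $c$ and start-up cost $s$. Write $\calK=\calK(\psi)$. Section~\ref{sec:alg} describes the new source. Section~\ref{sec:damage} bounds the damage that it does to its stock, Section~\ref{sec:repair} shows how to repair that damage, and Section~\ref{sec:finish} completes the proof.

\subsection{Algorithm description}\label{sec:alg}

The new stock consists of the old stock, some clean workspace, and $2m$ \emph{sites} in the state
\[
 \ket\Psi=\ket\psi^{\otimes2m}.
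\]
Each site is a copy of $\reg{AG}$. The new stock is prepared at cost $s+2mc$.

Put $D=2^S$ and $\Lambda_\delta(X)=(1-\delta)\Lambda(X)+\delta\tr(X)I/D$. On $\C^D\otimes\reg A^{\otimes m}$, define
\[
 J=\sum_{a,b=1}^D\ket a\!\bra b\otimes\Lambda_\delta^*\bigl(\ket a\!\bra b\bigr),
\]
where $^*$ denotes the adjoint map. The operator $\sum_{a,b}\ket a\!\bra b\otimes\ket a\!\bra b$ lies between $0$ and $DI$, and $\Lambda^*$ is unital and completely positive. The $\delta$ term contributes $(\delta/D)I$ to $J$. Therefore
\begin{equation}\label{eq:Jbounds}
 (\delta/D)\,I\preceq J\preceq D\,I.
\end{equation}
If $\Lambda$ is classical, then $J$ is diagonal.

Let $U\subseteq[2m]$ have size at least $m$. For each ordered $m$-tuple of distinct sites in $U$, let $J$ act on $\C^D$ and on the sample registers of those sites. Define $J_U$ to be the average of these operators. Then $J_U$ also satisfies~\eqref{eq:Jbounds}, and
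\begin{equation}\label{eq:martingale}
 J_U=\avg_{i\in U}J_{U\setminus\{i\}}\qquad\text{whenever }|U|>m.
\end{equation}

We introduce registers $\reg B$ and $\reg B'$ of dimension $D$, and a register $\reg T$ holding an integer $t$. Define a map $V$ on the sites by
\begin{equation}\label{eq:V}
 V\ket\xi=\frac1{\sqrt m}\sum_{t=m+1}^{2m}\ket t_{\reg T}\sum_{a=1}^D\ket a_{\reg B}\otimes\sqrt{J_{[t]}}\,\bigl(\ket a_{\reg B'}\ket\xi\bigr).
\end{equation}

\begin{fact}\label{fact:V}
The map $V$ is an isometry. The state of $\reg B$ in $V\ket\Psi$ is $\Lambda_\delta(\rho^{\otimes m})$.
\end{fact}
\begin{proof}
The $(a,b)$ entry of the state of $\reg B$ in $V\ket\xi$ is $\avg_t\bra{b,\xi}J_{[t]}\ket{a,\xi}$. This is an average, over tuples of sites, of $\bra\xi\Lambda_\delta^*(\ket b\!\bra a)\ket\xi$. Summing over $a=b$ gives $\norm{\ket\xi}^2$. When $\ket\xi=\ket\Psi$, every tuple gives $\bra a\Lambda_\delta(\rho^{\otimes m})\ket b$.
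\end{proof}

The map $V$ does not depend on the code, and it does not touch the garbage. Extend it to a unitary $\widetilde V$ on $\reg{BB'T}$ and the sample registers, so that $\widetilde V\ket0\ket\xi=V\ket\xi$. In Section~\ref{sec:repair} we build two more circuits. The circuit $\Repair$ returns the sites to $\ket\Psi$, moving any damaged copies into new garbage registers. The circuit $\Chk$ reflects about $\ket0_{\reg{BB'T}}\ket\Psi$. The new source has sample register $\reg B$, and its operations are
\begin{equation}\label{eq:newsource}
 \Prep'=\Repair\cdot\widetilde V,\qquad
 \Refl'=\Repair\cdot\widetilde V\cdot\Chk\cdot\widetilde V^\dagger\cdot\Repair^\dagger.
\end{equation}

\subsection{Damage analysis}\label{sec:damage}

Let $P_i$ be the projector $I-\ket\psi\!\bra\psi$ on site $i$. The \emph{damage} of a vector is
\[
 \dam(\ket\Phi)=\sum_{i=1}^{2m}\norm{P_i\ket\Phi}^2.
\]
For a unit vector, this is the expected number of sites that are not in the state $\ket\psi$.

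\begin{lemma}\label{lem:damage}
Let $J$ be any operator on $\C^D\otimes\reg A^{\otimes m}$ with $\eta I\preceq J\preceq I$, where $\eta>0$. Define $J_U$ as above. Let $\ket\zeta=\ket u\ket\Psi$ for an arbitrary $\ket u\in\C^D$, and let $w=\bra\zeta J_U\ket\zeta$, which does not depend on $U$. Then
\[
 \avg_{m<t\le2m}\dam\Bigl(\sqrt{J_{[t]}}\,\ket\zeta\Bigr)\le Kw,\qquad K=\bigl(2+\ln(1+1/\eta)\bigr)^2.
\]
If $J$ is diagonal, we may take $K=2\ln(1/\eta)$.
\end{lemma}

The point is that $K$ depends neither on $m$ nor on the dimension of the samples.

\begin{proof}
If $i\notin U$, then $P_i$ commutes with $\sqrt{J_U}$ and annihilates $\ket\zeta$. So sites $i>t$ contribute nothing to the damage. For $i\le t$, we may subtract $\sqrt{J_{[t]\setminus\{i\}}}\ket\zeta$ before applying $P_i$. Hence
\[
 \dam\Bigl(\sqrt{J_{[t]}}\ket\zeta\Bigr)\le t\,d_t,\qquad\text{where}\quad
 d_t=\avg_{i\in[t]}\Bigl\|\Bigl(\sqrt{J_{[t]\setminus\{i\}}}-\sqrt{J_{[t]}}\Bigr)\ket\zeta\Bigr\|^2.
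\]
As $t\le2m$, it suffices to prove that $\sum_{t=m+1}^{2m}d_t\le Kw/2$.

Write $\langle X\rangle=\bra\zeta X\ket\zeta$. The vector $\ket\zeta$ is invariant under permutations of the sites. So for any function $f$, the number $\langle f(J_U)\rangle$ depends only on $|U|$. This will make our sums telescope.

\medskip\noindent\emph{The diagonal case.}
For $a,b>0$ we have $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$, because $\ln r\ge1-1/r$ for $r=\sqrt{a/b}$. Apply this entrywise with $a=J_{[t]\setminus\{i\}}$ and $b=J_{[t]}$, and average over $i$ using~\eqref{eq:martingale}. With $f(x)=x\ln x$, we get
\[
 d_t\le\langle f(J_{[t-1]})\rangle-\langle f(J_{[t]})\rangle.
\]
On $[\eta,1]$ we have $-x\ln(1/\eta)\le f(x)\le0$. Summing over $t$ gives $\sum_td_t\le w\ln(1/\eta)$.

\medskip\noindent\emph{The general case.}
For $x>0$, put $g_t(x)=\langle(x+J_{[t]})^{-1}\rangle$. Fix $t$, and abbreviate
\[
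 Q=(x+J_{[t]})^{-1},\qquad Q_i=(x+J_{[t]\setminus\{i\}})^{-1},\qquad \Delta_i=J_{[t]\setminus\{i\}}-J_{[t]}.
\]
The resolvent identity states that $Q-Q_i=Q_i\Delta_iQ=Q\Delta_iQ_i$. Using it twice gives
\[
 Q_i=Q-Q\Delta_iQ+Q\Delta_iQ_i\Delta_iQ.
\]
By~\eqref{eq:martingale}, the $\Delta_i$ average to zero. Therefore
\begin{equation}\label{eq:drop}
 g_{t-1}(x)-g_t(x)=\avg_{i\in[t]}\bigl\|Q_i^{1/2}\Delta_iQ\ket\zeta\bigr\|^2.
\end{equation}

Next, the formula $\sqrt a=\frac1\pi\int_0^\infty\frac{a}{x+a}\,\frac{dx}{\sqrt x}$ gives
\[
 \sqrt{J_{[t]\setminus\{i\}}}-\sqrt{J_{[t]}}=\frac1\pi\int_0^\infty\sqrt x\,(Q-Q_i)\,dx=\frac1\pi\int_0^\infty\sqrt x\;Q_i\Delta_iQ\,dx.
\]
Apply this to $\ket\zeta$, and use $\norm{Q_i^{1/2}}\le(x+\eta)^{-1/2}$. Cauchy--Schwarz then yields
\[
 \Bigl\|\Bigl(\sqrt{J_{[t]\setminus\{i\}}}-\sqrt{J_{[t]}}\Bigr)\ket\zeta\Bigr\|^2
 \le\frac{\kappa}{\pi^2}\int_0^\infty x\sqrt{1+x}\;\bigl\|Q_i^{1/2}\Delta_iQ\ket\zeta\bigr\|^2dx,
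\]
where
\[
 \kappa=\int_0^\infty\frac{dx}{(x+\eta)\sqrt{1+x}}\le\int_0^1\frac{dx}{x+\eta}+\int_1^\infty\frac{dx}{x^{3/2}}=\ln(1+1/\eta)+2.
\]
Average over $i$, substitute~\eqref{eq:drop}, and sum over $t$. This gives
\begin{equation}\label{eq:telescope}
 \sum_{t=m+1}^{2m}d_t\le\frac\kappa{\pi^2}\int_0^\infty x\sqrt{1+x}\;\bigl(g_m(x)-g_{2m}(x)\bigr)\,dx.
\end{equation}

Finally, $x(x+J_U)^{-1}=I-J_U(x+J_U)^{-1}$, and the spectrum of $J_U$ lies in $[\eta,1]$. So
\[
 x\bigl(g_m(x)-g_{2m}(x)\bigr)
 =\Bigl\langle\frac{J_{[2m]}}{x+J_{[2m]}}\Bigr\rangle-\Bigl\langle\frac{J_{[m]}}{x+J_{[m]}}\Bigr\rangle
 \le\frac w{x+\eta}-\frac w{x+1}\le\frac{w}{(x+\eta)(x+1)}.
\]
The integral in~\eqref{eq:telescope} is thus at most $\kappa w$. We conclude that $\sum_td_t\le\kappa^2w/\pi^2\le Kw/2$.
\end{proof}

An algorithm that uses the new source may amplify rare outputs. So we need a damage bound that survives any operation on $\reg B$. This is why Lemma~\ref{lem:damage} allows an arbitrary $\ket u$ and is relative to $w$.

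\begin{proposition}\label{prop:damage}
For every operator $O$ on $\reg B$, the vector $\ket\Phi=OV\ket\Psi$ satisfies $\dam(\ket\Phi)\le K\norm{\ket\Phi}^2$, where $K=O((S+\log(1/\delta))^2)$. If $\Lambda$ is classical, this holds with $K=O(S+\log(1/\delta))$.
\end{proposition}
\begin{proof}
Put $\ket{u_b}=\sum_aO_{ba}\ket a$. By~\eqref{eq:V},
\[
 \ket\Phi=\frac1{\sqrt m}\sum_t\ket t\sum_b\ket b\otimes\sqrt{J_{[t]}}\,\ket{u_b}\ket\Psi.
\]
Both the damage and the squared norm are sums over the orthogonal terms indexed by $(t,b)$. For each $b$, apply Lemma~\ref{lem:damage} to $J/D$, with $\eta=\delta/D^2$ from~\eqref{eq:Jbounds}. Then multiply by $D$ and sum over $b$.
\end{proof}

\subsection{Finding and replacing the damaged copies}\label{sec:repair}

Most sites are undamaged, so we want a test that is very cheap on $\ket\psi$. We accept that it will be expensive on other states. The test is Grover's iteration on a single qubit.

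\begin{lemma}\label{lem:test}
For each integer $r\ge1$ there is a circuit $\Test_r$, acting on one site and one flag qubit, with the following behavior. For $\ket\varphi\in\calK$ orthogonal to $\ket\psi$, it maps
\[
 (\alpha\ket\psi+\ket\varphi)\ket0\ \longmapsto\ \alpha\ket\psi\ket0+\ket\varphi\ket1,
\]
at cost at most $c\,\bigl(|\alpha|^2/r+r\norm{\ket\varphi}^2\bigr)$.
\end{lemma}
\begin{proof}
Let $\theta=\pi/(4r)$. Rotate the flag by $\theta$, to $\ket\chi=\cos\theta\ket0+\sin\theta\ket1$. Then repeat the following $r$ times: apply $\Refl$ to the site if the flag is $1$, and reflect the flag about $\ket\chi$. Finally, rotate the flag by $-\theta$.

On the $\ket\psi$ component, $\Refl$ acts trivially, so the flag stays at $\ket\chi$ and ends at $\ket0$. On the $\ket\varphi$ component, the controlled $\Refl$ reflects the flag about $\ket0$. Each round then rotates the flag by $2\theta$, and it ends at $\ket1$.

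The two components remain orthogonal throughout. By Fact~\ref{fact:cost}(b), each round costs at most $c\,(|\alpha|^2\sin^2\theta+\norm{\ket\varphi}^2)$. Since $r\sin^2\theta\le1/r$, the bound follows.
\end{proof}

In the next two lemmas, $\ket\Phi$ is any unit vector in $\calH\otimes\calK^{\otimes2m}$, where $\calH$ is the space of $\reg{BB'T}$. The cost bound of Lemma~\ref{lem:test} applies to a site of such a vector, since the other registers are spectators.

\begin{lemma}\label{lem:repair}
For each integer $r\ge1$ there is a circuit $\Repair$, using extra registers that start in $\ket0$, which maps $\ket\Phi\ket0$ to $\ket\Psi\otimes\iota\ket\Phi$. Here $\iota$ is an isometry that acts as the identity on $\calH$ and maps $\calK^{\otimes2m}$ into the extra registers. The cost is at most $c\,\bigl(2m/r+2r\dam(\ket\Phi)\bigr)$.
\end{lemma}
\begin{proof}
Give each site a flag and a spare copy of $\reg{AG}$. For each site in turn, apply $\Test_r$. If the flag is $1$, swap the site with its spare, and apply $\Prep$ to the now empty site. On one site, its flag and its spare, this acts as
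\[
 (\alpha\ket\psi+\ket\varphi)\ket0\ket0\ \longmapsto\ \ket\psi\otimes\bigl(\alpha\ket0\ket0+\ket1\ket\varphi\bigr).
\]
The tensor product of these maps has the required form. Work on the other sites does not change $\norm{P_i\ket\Phi}$. So site $i$ costs at most $c\,\bigl(1/r+(r+1)\norm{P_i\ket\Phi}^2\bigr)$, and we sum over $i$.
\end{proof}

\begin{lemma}\label{lem:check}
There is a circuit $\Chk$ that reflects $\ket\Phi$ about $\ket0_{\reg{BB'T}}\ket\Psi$ and returns its workspace to $\ket0$, at cost $O(c\sqrt m)$.
\end{lemma}
\begin{proof}
Let $r=\lceil\sqrt m\,\rceil$. For $i=1,\dots,2m$, apply $\Test_r$ to site $i$ with a new flag, provided that all earlier flags are $0$. Multiply by $-1$ unless all the flags and $\reg{BB'T}$ are $\ket0$. Then undo the tests. This performs the reflection.

Let $p_i$ be the squared norm of the component whose first damaged site is $i$. The $i$th test costs at most $c\,(1/r+rp_i)$, and $\sum_ip_i\le1$. So the tests cost at most $c\,(2m/r+r)$ in total. By Fact~\ref{fact:cost}(a), undoing them costs as much as running them on the reflected vector, which obeys the same bound.
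\end{proof}

\subsection{Completing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Take $K\ge1$ from Proposition~\ref{prop:damage}. We may assume that $K\le2m$, since the damage of a unit vector never exceeds $2m$. Use $\Repair$ with $r=\lceil\sqrt{m/K}\,\rceil$. Let
\[
 \calK^\circ=\{OV\ket\Psi: O\text{ is an operator on }\reg B\}.
\]
Neither $V$ nor $O$ touches the garbage of the sites, so $\calK^\circ\subseteq\calH\otimes\calK^{\otimes2m}$. By Proposition~\ref{prop:damage} and Lemma~\ref{lem:repair}, $\Repair$ costs $O(c\sqrt{mK})$ on every unit vector of $\calK^\circ$.

Define $\ket{\psi'}=\iota V\ket\Psi$. Its sample register is $\reg B$. Its garbage consists of $\reg{B'T}$ and the extra registers of $\Repair$. Since $\iota$ is an isometry that does not act on $\reg B$, Fact~\ref{fact:V} shows that $\ket{\psi'}$ purifies $\Lambda_\delta(\rho^{\otimes m})$. For the same reason, $\calK(\psi')=\iota\,\calK^\circ$.

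Now consider the circuits in~\eqref{eq:newsource}. The circuit $\Prep'$ produces $\ket{\psi'}$ and returns the sites to $\ket\Psi$, at cost $O(c\sqrt{mK})$. For $\Refl'$, take a unit input $\iota\ket\Phi$ with $\ket\Phi\in\calK^\circ$, and with the sites in the state $\ket\Psi$. There are three stages.
\begin{enumerate}
\item The circuit $\Repair^\dagger$ produces $\ket\Phi\ket0$. By Fact~\ref{fact:cost}(a), it costs $O(c\sqrt{mK})$.
\item The vector $\widetilde V^\dagger\ket\Phi$ lies in $\calH\otimes\calK^{\otimes2m}$, so Lemma~\ref{lem:check} applies. Hence $\widetilde V\cdot\Chk\cdot\widetilde V^\dagger$ reflects $\ket\Phi$ about $V\ket\Psi$, at cost $O(c\sqrt m)$. The result is again in $\calK^\circ$.
\item The circuit $\Repair$ applies $\iota$ and restores the sites, at cost $O(c\sqrt{mK})$.
\end{enumerate}
The net effect is to reflect $\iota\ket\Phi$ about $\ket{\psi'}$ and to leave the stock unchanged. So we have a source with price $O(c\sqrt{mK})$ and start-up cost $s+2mc$.
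\end{proof}

\section{Consequences}\label{sec:consequences}

We now apply Theorem~\ref{thm:step} repeatedly. We first cut a merge program into a few layers, then build a source for its output, and then deduce Theorems~\ref{thm:main} and~\ref{thm:mean}.

\subsection{Cutting a program into layers}

Fix a merge program. If procedure $j$ makes $f_j$ calls, then $N\le\prod_jf_j\le2^R$.

Choose real thresholds $1=L_0\le L_1\le\dots\le L_h=N$. Call procedure $j$ \emph{light at level $k$} if $j=0$, or if $k\ge1$ and $N_j\le L_k$. Let $\rho_k$ be the tensor product of one output of each procedure that is light at level $k$. Then $\rho_0=\rho$, and $\rho_h$ contains the program's output. There are at most $R+1\le2R$ procedures, so each $\rho_k$ has at most $2RS$ qubits.

\begin{lemma}\label{lem:layers}
For each $0\le k<h$ there is a channel $\Gamma_k$, not depending on $\rho$, such that
\[
 \rho_{k+1}=\Gamma_k\bigl(\rho_k^{\otimes m_k}\bigr),\qquad m_k=\lfloor2R^2L_{k+1}/L_k\rfloor.
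\]
\end{lemma}
\begin{proof}
Let $j$ be light at level $k+1$. Expand its tree of calls, stopping at procedures that are light at level $k$. Serve each stopping point from a fresh copy of $\rho_k$, and discard the rest of that copy.

A procedure $i$ that gets expanded has $N_i\ge L_k$. No invocation of $i$ is an ancestor of another, so these invocations consume disjoint sets of samples. Hence there are at most $N_j/N_i\le L_{k+1}/L_k$ of them. Together, all the expanded invocations make at most $R\,L_{k+1}/L_k$ calls, and this bounds the number of stopping points. (If $j$ is already light at level $k$, one copy suffices.) Summing over at most $2R$ choices of $j$ gives the claim.
\end{proof}

\subsection{A source for the whole program}

\begin{proposition}\label{prop:whole}
Let $0<\gamma\le1/2$, let $h\ge1$ be an integer, and put $M=RS+\log_2(1/\gamma)$. There is a source for a state within trace distance $\gamma$ of the program's output, with price $\sqrt N\,M^{O(h)}$ and start-up cost $N^{1/2+2^{-h}}M^{O(h)}$.
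\end{proposition}
\begin{proof}
We may assume that $h\le M$. Indeed, $N\le2^R$, so $h=R$ already gives $N^{2^{-h}}\le2$. Set
\[
 a=\frac{2^{h-1}}{2^h-1}\le\frac12+2^{-h},\qquad L_k=N^{2a(1-2^{-k})}.
\]
Then $L_0=1$ and $L_h=N$, and for every $k<h$,
\begin{equation}\label{eq:balance}
 L_{k+1}/\sqrt{L_k}=N^a.
\end{equation}
Take the channels of Lemma~\ref{lem:layers}, and let the last one discard everything except the program's output. Starting from the code, apply Theorem~\ref{thm:step} to $\Gamma_0,\dots,\Gamma_{h-1}$ in turn, with
\[
 \delta=\frac{\gamma}{h\,(2R^2)^hN}.
\]

\emph{Error.} Let $e_k$ be the trace distance between the state of the $k$th source and its ideal value. Then $e_0=0$ and $e_{k+1}\le m_ke_k+\delta$. Since $\prod_km_k\le(2R^2)^hN$, we get $e_h\le\gamma$.

\emph{Price.} Each $\Gamma_k$ outputs at most $2RS$ qubits, and $\log(1/\delta)=O(M^2)$. So the prices satisfy $c_0=2$ and $c_{k+1}\le\lambda\,c_k\sqrt{L_{k+1}/L_k}$, for some $1\le\lambda=O(M^3)$. Hence $c_k\le2\lambda^k\sqrt{L_k}$. In particular, $c_h\le2\lambda^h\sqrt N$.

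\emph{Start-up.} By~\eqref{eq:balance}, the total start-up cost is
\[
 \sum_{k<h}2m_kc_k\le\sum_{k<h}8R^2\lambda^k\,\frac{L_{k+1}}{\sqrt{L_k}}\le8hR^2\lambda^hN^a.
\]
Since $M\ge2$, both bounds have the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=\eps/2$ in Proposition~\ref{prop:whole}. Run $\Init$, and then run $\Prep$ once. This circuit has cost $N^{1/2+2^{-h}}M^{O(h)}$, and its sample register ends within $\eps/2$ of the program's output. Apply Lemma~\ref{lem:convert} with error $\eps/2$.
\end{proof}

\subsection{Mean estimation}

We use the main theorem of~\cite{KO23}. Given the code for a real random variable with mean $\mu$ and standard deviation $\sigma$, it estimates $\mu$ to within $\sigma/n$ with $O(n)$ uses of the code. A constant number of repetitions makes the success probability at least $9/10$.

That algorithm runs on any source. It consists of drawing samples, amplitude amplification, and phase estimation of a reflection times a phase that depends on the sample. So it only prepares $\ket\psi$, reflects about $\ket\psi$ under a control, and acts on sample registers and ancillas. At one point it adjoins a random bit that depends on the sample. The reflection needed there is a code-independent conjugate of the reflection about $\ket\psi\ket0$, which takes one controlled $\Refl$. Once measurements are deferred, every register passed to $\Refl$ lies in $\calK(\psi)$.

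On a source with price $c$ and start-up cost $s$, the algorithm therefore costs $s+O(nc)$. Lemma~\ref{lem:convert}, with error $1/10$, turns this into $O(s+nc)$ uses of the code, with success probability at least $2/3$.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Put $\gamma'=\gamma^2/4$. In case (a), use the source of Proposition~\ref{prop:whole} with error $\gamma'$. In case (b), apply the classical part of Theorem~\ref{thm:step} to the code, with $\delta=\gamma'$.

Either source yields a variable $\bm y'\in[0,1]$ within total variation distance $\gamma'$ of $\bm y$. Its mean is within $\gamma'$ of $\mu$. Its variance is at most $\mathbb E[(\bm y'-\mu)^2]\le\sigma^2+\gamma'$. Estimating the mean of $\bm y'$ as above gives total error at most $\sigma/n+\sqrt{\gamma'}+\gamma'\le\sigma/n+\gamma$. The number of uses, $O(s+nc)$, is as claimed in each case.
\end{proof}

\subsection{A lower bound}

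\begin{proposition}\label{prop:lower}
Let $N\ge S\ln(20S)$. Sampling the bitwise OR of $N$ i.i.d.\ strings in $\{0,1\}^S$, to within total variation distance $1/10$, requires $\Omega\bigl(\sqrt{NS/\ln(20S)}\bigr)$ uses of the code in the worst case.
\end{proposition}
\begin{proof}
Let $B=\lfloor N/(S\ln(20S))\rfloor$, and let $X$ be an unknown Boolean $S\times B$ matrix. The code picks a uniform entry $(i,j)$. It outputs the string with $X_{ij}$ in position $i$ and zeros elsewhere. One use of this code takes $O(1)$ queries to $X$.

Except with probability at most $Se^{-N/(SB)}\le1/20$, the OR of $N$ samples lists the ORs of all the rows of $X$. So a sampler computes the parity of these $S$ row ORs with bounded error. By composition of the adversary bound~\cite{HLS07}, this takes $\Omega(S\sqrt B)$ queries.
\end{proof}

\appendix
\section{From expected cost to worst-case cost}\label{app:convert}

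We prove Lemma~\ref{lem:convert}, following~\cite{BY23,BJY24}. Let the circuit make $T$ calls and map $\ket0$ to $\ket\xi$. After inserting swaps and adding a qubit that selects the direction, we may assume that all calls are the same operation. The state space splits as $\calH=\calH_0\oplus\calH_1$ according to the control qubit. A call acts as the identity on $\calH_0$. On $\calH_1$ it acts as a unitary $\calO$, which applies $\calP$ or $\calP^\dagger$ according to the direction qubit.

Let $v_t\in\calH_1$ be the component that is queried at the $t$th call. Put $v=\bigoplus_tv_t\in\calH_1^{\oplus T}$, so that $\norm v^2\le c$.

Define a unitary $U$ on $\calH\oplus\calH_1^{\oplus T}$ as follows. Run the circuit on $\calH$, but replace the $t$th call by a swap of $\calH_1$ with the $t$th extra summand. This unitary does not depend on the code. If the $t$th summand initially holds $\calO v_t$, the swap has the same effect on $\calH$ as the call, and it leaves $v_t$ behind. Hence $W=U\cdot(I\oplus\calO^{\oplus T})$ satisfies
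\[
 W(\ket0\oplus v)=\ket\xi\oplus v.
\]
Moreover, $W$ needs only two uses of the code.

Now work in $(\C^q\otimes\calH)\oplus\calH_1^{\oplus T}$, and let $\ket e$ be the uniform superposition in $\C^q$. For $j=1,\dots,q$, apply $W$ to the $j$th copy of $\calH$ together with the last summand. This maps
\[
 \ket e\ket0\oplus v/\sqrt q\ \longmapsto\ \ket e\ket\xi\oplus v/\sqrt q.
\]
If we start from $\ket e\ket0\oplus0$ instead, we end within Euclidean distance $2\norm v/\sqrt q$ of $\ket e\ket\xi\oplus0$. The trace distance is no larger. Taking $q=\lceil4c/\eps^2\rceil$ completes the proof. \qed

\end{document}
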